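\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\norm}[1]{\lVert#1\rVert_2}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\title{Deep Learning for First-Transition Equations:\\
A Short Proof of the Sample Complexity Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lyapunov functions of a Markov chain can be learned by fitting a neural network to a
first-transition equation. Qu, Blanchet and Glynn gave a finite-sample bound of minimax order for
this method, based on local Rademacher complexities. In this paper, we derive their bound, with one
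logarithm fewer, from a single Chernoff bound that is made uniform by counting. The only theorem
quoted in the proof is Warren's bound on sign patterns of polynomials. The original statement needs
two repairs: a tail condition, and a constant that may depend on the contraction gap. We show by
example that neither can be omitted.
\end{abstract}

\section{Introduction}

Expected hitting times, exit probabilities and discounted rewards of a Markov chain all solve linear
equations $u=\tilde r+\tilde Hu$ obtained by first-transition analysis. \citet{QBG} approximate the
solution $u^*$ by a neural network, which they train on the product of two conditionally independent
residuals; this double sampling goes back to \citet{Baird}. Their main result (Theorem 1 there)
concerns the empirical risk minimizer (ERM) $\hat u_n$ over clipped ReLU networks with $W$ nonzero
weights and depth $L$. It states that, for an $s$-H\"older solution in dimension $d$, with
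probability at least $1-\delta$,
\begin{equation}\label{original}
\norm{\hat u_n-u^*}^2\le\frac{c_1}{\kappa^2}
\left(W^{-2s/d}+\frac{WL\log W\,\log n+\log(1/\delta)}{n}\right),
\end{equation}
where $1-\kappa$ bounds the norm of $\tilde H$. Their argument, the only one we know of, uses the
localization theorem of \citet{BBM}, and hence Talagrand's concentration inequality and peeling. It
also needs symmetrization, a contraction inequality, an estimate of a local Rademacher fixed point,
and a pseudo-dimension bound.

In this paper, we show that none of these tools is needed. Once the outputs are rounded to multiples
of $1/n$, the networks have only $\exp(O(WL\log n))$ restrictions to any $O(n^2)$ points. A short
exchangeability argument shows that such a class obeys the Chernoff bound as if it were finite. We
apply this bound once, at a parameter that does not depend on $n$, and the variance term is absorbed
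by the risk. The counting and approximation facts about networks are proved as well.

Read literally, \eqref{original} is false, so we cannot prove it word for word. First, the statement
assumes only second moments, whereas its proof treats the residuals as bounded. We assume a moment
condition that is weaker than boundedness. Second, $c_1$ must in general depend on $\kappa$, as the
variance constant in the original proof does. Proposition~\ref{necessary} gives a counterexample for
each point, and Proposition~\ref{second} gives a slower rate that holds under second moments alone.

Our exchangeability argument is closest to that of \citet{Catoni04}, who bounds classification errors
using a shadow sample several times larger than the data; see also Section 3.3 of \citet{Catoni07}.
We borrow this device and apply it to a normalized product, which accommodates unbounded losses. For
bounded functions, related inequalities follow from a single ghost sample; see Chapter 11 of
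\citet{GKKW} and, for recent elementary proofs through Jensen's inequality, \citet{Portier} and Lemma
21 of \citet{LHJ}. A union bound over a uniform net, as in \citet{SH}, is another short route, but the
resulting bound grows with the range of the weights, which \eqref{original} does not allow. For double
sampling in reinforcement learning, bounds with an $n^{-1/2}$ term appear in \citet{DJL}.

The rest of the paper is arranged as follows. In Section~\ref{setting}, we recall the estimator. In
Section~\ref{complexity}, we state the theorem. In Section~\ref{limits}, we explain why the two
repairs are needed. Section~\ref{conclusions} concludes, and Section~\ref{proofs} contains the proofs.

\section{First-transition analysis and the product loss}\label{setting}

Let $X$ be a Markov chain that earns reward $r$, discounted at rate $\beta$, up to an exit time $T$,
and let $u^*(x)$ be the expected total reward from $x$. Fix a probability measure $\nu$ on a compact
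set $K\subseteq\R^d$. Start the chain at $R\sim\nu$ and run it to a stopping time $\tau$ with
$Y=X_\tau\in K$. Let $V$ be the discounted reward collected on the way, and let
$D=I(T>\tau)\exp(-\sum_{j<\tau}\beta(X_j))$ be the discount factor. (In \citet{QBG}, $D$ is also
called $W$.) The strong Markov property gives
\begin{equation}\label{fta}
u^*=\tilde r+\tilde Hu^*,\qquad \tilde r(x)=\E[V\mid R=x],\qquad
(\tilde Hf)(x)=\E[Df(Y)\mid R=x].
\end{equation}
We use nothing else about the chain.

Let $(\tilde V,\tilde D,\tilde Y)$ be a conditionally independent copy of $(V,D,Y)$ given $R$, and let
$\mu$ be the law of $\chi=(R,V,D,Y,\tilde V,\tilde D,\tilde Y)$. A tilde on a random variable refers to
the second copy. We write $\mu f=\int f\,d\mu$, and $\norm{\cdot}$ for the norm of $L^2(\nu)$. The
residual and the product loss are
\[
\ell_u=u(R)-V-Du(Y),\qquad h_u(\chi)=\ell_u\tilde\ell_u .
\]
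The data are i.i.d.\ copies $\chi_1,\dots,\chi_n$ of $\chi$, with $n\ge2$.

\section{Sample complexity}\label{complexity}

We list the assumptions, compare each with its counterpart in \citet{QBG}, and then state the theorem.

\begin{assumption}[Sampling and domination]\label{dom}
The measure $\nu$ has a bounded density, $\nu\tilde H\le\Lambda\nu$ for some $\Lambda\in(0,\infty)$,
and $\kappa:=1-(\Lambda\sup_{x\in K}\tilde H(x,K))^{1/2}>0$.
\end{assumption}

\begin{assumption}[Smoothness]\label{smooth}
On $K$, $u^*$ agrees with a function on $\R^d$ whose H\"older norm of order $s>0$ is at most $L_s$.
\end{assumption}

Both are among the original hypotheses. There $K$ has a Lipschitz boundary, in which case this is one
of the usual equivalent definitions of $C^s(K)$; see Chapter VI of \citet{Stein}.

\begin{assumption}[Moments]\label{moments}
Put $S=1+|V|+D$. There are constants $M,A_k,C_k\ge1$ such that, almost surely, for every integer $k\ge2$,
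\[
\E[S^k\mid R]\le A_k,\qquad \E[D^k\mid R,Y]\le C_k\,\E[D\mid R,Y],\qquad A_kC_k\le k!\,M^k .
\]
\end{assumption}

The original moment hypotheses amount to the case $k=2$. Assumption~\ref{moments} holds whenever $V$
and $D$ are bounded, which is the setting required by the original proof (through its constants
$B_\ell,B_\ell^*$ and its use of \citet{BBM}). If $\beta\ge0$, then $D\le1$ and $C_k=1$, and we ask
only that $\E[e^{a|V|}\mid R]$ be bounded for some $a>0$.

\begin{assumption}[Networks]\label{networks}
The class $\F$ consists of the networks with activation $\sigma(t)=\max(t,0)$, depth at most $L$, at
most $W$ nonzero weights (biases included), all of modulus at most $\Gamma\le\infty$, and output
clipped to $[-B,B]$. Here $B\ge\sup_K|u^*|$, $L\ge c_0$ and $\Gamma\ge c_0W^{c_0}$, with $c_0$ as in
Proposition~\ref{approx}. The ERM $\hat u_n$ is a measurable minimizer of $\sum_ih_u(\chi_i)$ over $\F$.
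\end{assumption}

The lower bounds on $B,L,\Gamma$ serve only to place a good approximation of $u^*$ in $\F$. Such
conditions are implicit in \citet{QBG}, whose approximation step uses depth of order $\log W$. For any
other restriction of the parameters, the oracle inequality \eqref{oracle} below still holds.

\begin{theorem}[Finite-sample bound]\label{main}
Under Assumptions \ref{dom}--\ref{networks}, for every $\delta\in(0,1)$, with probability at least
$1-\delta$,
\begin{equation}\label{bound}
\norm{\hat u_n-u^*}^2\le\frac{c}{\kappa^2}
\left(W^{-2s/d}+\frac{WL\log n+\log(1/\delta)}{\kappa^2n}\right).
\end{equation}
The constant $c$ depends only on $B,M,\Lambda$ and on the data of the approximation problem, namely
$s,d,L_s,K$ and the bound on the density of $\nu$. In particular, for fixed $\delta$, taking
$L\asymp\log n$ and $W\asymp n^{d/(2s+d)}$ gives squared error $O(n^{-2s/(2s+d)}\log^2n)$.
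\end{theorem}

When $D=0$, the problem is nonparametric regression, for which this exponent is optimal \citep{Stone}.

\medskip\noindent\textbf{Recovering the original form.}
The bound \eqref{bound} gives \eqref{original} with $c_1$ of order $c/\kappa^2$, and shows that the
factor $\log W$ is superfluous. (For $W=1$, both bounds are trivial.) If $\tilde H$ is substochastic
and $\Lambda<1$, as under the Lyapunov criterion of \citet{QBG}, then $\kappa\ge1-\sqrt\Lambda$. In
that case the extra factor is covered by the dependence on $\Lambda$ that the original statement allows.

\section{Heavy tails and weak contraction}\label{limits}

The two results of this section are not needed for Theorem~\ref{main}. They are proved in
Section~\ref{extra}.

\begin{proposition}[Second moments only]\label{second}
Let $\mu$ be any law of $\chi$ with $\mu(S^2\tilde S^2)<\infty$, the two copies being possibly
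dependent, and fix $u_0\in\F$. With probability at least $1-2\delta$,
\[
\mu h_{\hat u_n}\le\mu h_{u_0}+c'\sqrt{\frac{WL\log n+\log(1/\delta)}{n\delta}},
\]
where $c'$ depends only on $B$, $d$ and $\mu(S^2\tilde S^2)$.
\end{proposition}

Under the original moment hypotheses, this combines with Propositions \ref{loss}(a) and \ref{approx}
to give squared error $n^{-2s/(4s+d)}$, up to logarithms, for $W\asymp n^{d/(4s+d)}$,
$L\asymp\log n$ and fixed $\delta$. See \citet{FGZ} for the corresponding slowdown of least squares.

For the counterexamples, let $K=[0,1]$ and $B=1$. Let $R$, $Y$ and $(V,D)$ be independent, with $R$
and $Y$ uniform. Then $u^*$ is the constant $\E V/(1-\E D)$. Such a model comes from a chain that jumps
from $K$, where $r=\beta=0$, to an outside state with reward $V$ and discount rate $-\log D$, and then
returns to a uniform point of $K$. Choose $W\asymp n^{1/(2s+1)}$ and $L\asymp\log n$. Then
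\eqref{original} asserts that there are numbers $\epsilon_n\to0$ such that, for all large $n$ and all
$\delta$,
\begin{equation}\label{deviation}
\Pr\left(\norm{\hat u_n-u^*}^2>\epsilon_n+\gamma\,\frac{\log(1/\delta)}{n}\right)\le\delta,
\end{equation}
with $\gamma=c_1/\kappa^2$.

\begin{proposition}[Both repairs are needed]\label{necessary}\leavevmode
\begin{enumerate}
\item[(a)] Let $D=1/2$, and let $V\ge0$ have mean $1/8$, finite variance, and $\E e^{aV}=\infty$ for
all $a>0$. Then the hypotheses of \citet{QBG} hold with $\Lambda=\kappa=1/2$, but \eqref{deviation}
fails for every finite $\gamma$.
\item[(b)] Let $V=p\in(0,1/4]$ and $D=1-p+\xi/2$, where $\xi$ is a fair random sign. Then $u^*=1$,
Assumptions \ref{dom}--\ref{moments} hold with $\Lambda=1$, $M=4$ and $p/2\le\kappa\le p$, and
\eqref{deviation} forces $\gamma\ge\kappa^{-4}/1024$.
\end{enumerate}
\end{proposition}

Thus, for $D=1/2$ and rewards $V\ge0$ of mean $1/8$ and finite variance, a bound of the form
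\eqref{deviation} holds if and only if Assumption~\ref{moments} does. By (b), the power of $\kappa$
multiplying $\log(1/\delta)/n$ in \eqref{bound} cannot be improved.

\section{Conclusions}\label{conclusions}

The sample complexity of the double-sampling estimator follows from one Chernoff bound and one count of
sign patterns. The argument needs no bound on the network weights, and it covers unbounded rewards with
exponential tails. Without such tails, the logarithmic dependence on $1/\delta$ fails. We have not
determined whether the exact ERM still attains the exponent $2s/(2s+d)$ at a fixed confidence level
when only second moments exist.

\section{Proof of Theorem \ref{main}}\label{proofs}

We fix some notation, prove four independent propositions, and then combine them.

\subsection{Preliminaries}

\paragraph{Scaling and rounding.}
Dividing $V$, $u^*$ and the networks by $B$, we may assume that $B=1$. For $u\in\F$, put
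$\bar u=\lceil nu\rceil/n$. Then $|\bar u|\le1$ and $|\bar u-u|\le1/n$.

\paragraph{Differences of losses.}
For a function $\rho\ge0$ on $K$, put $\Delta=\rho(R)+D\rho(Y)$ and
$G_\rho=\Delta\tilde S+\tilde\Delta S$. This is additive and increasing in $\rho$. Since
$h_u-h_v=(\ell_u-\ell_v)\tilde\ell_u+(\tilde\ell_u-\tilde\ell_v)\ell_v$,
\begin{equation}\label{lipschitz}
|h_u-h_v|\le G_{|u-v|}\qquad\text{whenever }|u|,|v|\le1 .
\end{equation}

\paragraph{Warren's bound.}
If $p_1,\dots,p_Q$ are real polynomials of degree at most $L$ in $W\le Q$ variables, then the vector
$(I(p_i(\theta)>0):i\le Q)$ takes at most $2(2eQL/W)^W$ values as $\theta$ ranges over $\R^W$. See
\citet{Warren} and, for this form, Theorem 8.3 of \citet{AB}.

\subsection{The propositions and their proofs}

The first proposition replaces all of the empirical process theory.

\begin{proposition}[Uniform Chernoff bound]\label{chernoff}
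Let $\mathcal G$ be a class of functions with at most $N$ distinct restrictions to any $n(n+1)$ points.
Suppose that $|g|\le F$ for all $g\in\mathcal G$, where $\mu e^F\le2$. If $\hat g\in\mathcal G$ is
selected measurably from $\chi_1,\dots,\chi_n$, then with probability at least $1-\delta$,
\[
n\,(1-\mu e^{-\hat g})\le\sum_{i=1}^n\hat g(\chi_i)+\log(N/\delta^2)+4 .
\]
\end{proposition}

\begin{proof}
Put $f=e^{-\hat g}$. Extend the data to an i.i.d.\ array $(\chi_{ij}:1\le i\le n,\ 0\le j\le n)$ with
$\chi_{i0}=\chi_i$. For $J\in\{0,\dots,n\}^n$, let $f_J$ be the function $f$ that would be selected
from the data $\chi_{1J_1},\dots,\chi_{nJ_n}$, and put
\[
Z_J=\prod_{i=1}^n\frac{f_J(\chi_{iJ_i})}{f_J(\chi_{i0})+\dots+f_J(\chi_{in})} .
\]
For one fixed function in place of $f_J$, these products sum to $1$ over $J$. The $f_J$ have at most
$N$ restrictions to the array, so $\sum_JZ_J\le N$. Permuting within rows shows that the $Z_J$ all have
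the same law, and hence $n^n\E Z_0\le N$. Given the data, the rows are independent, so Jensen's
inequality in each row yields
\[
\E U\le N,\qquad\text{where}\quad U=\prod_{i=1}^n\frac{f(\chi_i)}{\mu f+f(\chi_i)/n} .
\]
Now $f\le e^F$ and $\mu f\ge1/\mu e^F\ge1/2$. Therefore $\prod_i(f(\chi_i)/\mu f)\le UU'$, where
$U'=\prod_i(1+2e^{F(\chi_i)}/n)$ has mean at most $e^4$. By the Cauchy--Schwarz inequality,
$\E\sqrt{UU'}\le e^2\sqrt N$, so Markov's inequality gives $UU'\le e^4N/\delta^2$ with probability at
least $1-\delta$. Take logarithms and use $1-\mu f\le-\log\mu f$.
\end{proof}

Part (a) below is due to \citet{QBG}, and part (b) extends their variance calculation to all moments.

\begin{proposition}[Mean and moments of the loss]\label{loss}\leavevmode
\begin{enumerate}
\item[(a)] For $|u|\le1$, we have $\kappa^2\norm{u-u^*}^2\le\mu h_u\le4\norm{u-u^*}^2$.
\item[(b)] Put $b=12M(1+\Lambda)$. Then $\mu G_1\le2b$. If $|g|\le G_\rho$ with $0\le\rho\le3$, and
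$0<\lambda\le1/(2b)$, then
\[
\mu e^{-\lambda g}\le1-\lambda\,\mu g+2\lambda^2b^2\norm{\rho}^2 .
\]
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Conditional independence and \eqref{fta} give $\mu h_u=\norm{w-\tilde Hw}^2$, where $w=u-u^*$.
Integrating $(\tilde Hw)^2\le\tilde H(\cdot,K)\,\tilde H(w^2)$ against $\nu$ gives
$\norm{\tilde Hw}\le(1-\kappa)\norm{w}$. Now use the triangle inequality.

(b) For $k\ge2$, we have $\E[D^k\rho(Y)^k]\le C_k\,\nu\tilde H(\rho^k)\le C_k\Lambda\,\nu(\rho^k)$.
Since $\Delta$ and $\tilde S$ are independent given $R$,
\[
\mu(G_\rho^k)\le2^k\E[\Delta^k\tilde S^k]\le2^kA_k\,\E\Delta^k
\le4^kA_k(1+C_k\Lambda)\,\nu(\rho^k)\le k!\,b^k\norm{\rho}^2 .
\]
The case $k=2$, $\rho=1$ gives $\mu G_1\le2b$. For the last claim, expand the exponential and use
$\sum_{k\ge2}(\lambda b)^k\le2\lambda^2b^2$.
\end{proof}

The next proof is the layer-by-layer count of \citet{BMM} and \citet{BHLM}. We use the count itself and
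never convert it into a dimension.

\begin{proposition}[Counting rounded networks]\label{count}
If $WL\le n$, the functions $\bar u$, $u\in\F$, have at most $N$ restrictions to any $m=3n(n+1)$
points, where $\log N\le c_dWL\log n$ and $c_d$ depends only on $d$.
\end{proposition}

\begin{proof}
Hidden units with no nonzero incoming weight or bias can be deleted, which leaves at most $W$ of them.
A wiring gives each unit a layer, and each weight a target unit and a source (an earlier unit, an input
coordinate, or the constant $1$). There are at most $L^{W+1}(W+d+1)^{2W}$ wirings. Fix one, with
weights $\theta\in\R^W$.

Reveal, one layer at a time, which hidden units are active at each of the $m$ points. In the last step,
reveal which of the thresholds $j/n$, $-n\le j<n$, the output exceeds at each point; this determines
$\bar u$ there. Given the earlier answers, the input to a unit of layer $k$ at a given point is a fixed
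polynomial in $\theta$ of degree at most $k$. So each step asks for the signs of at most $Q=2nmW$
polynomials, and has at most $2(4enmL)^W$ outcomes by Warren's bound. We may therefore take
$N=L^{W+1}(W+d+1)^{2W}(8enmL)^{WL}$.
\end{proof}

The last proposition is due to \citet{PV}. We include a proof, which uses ideas of \citet{Yarotsky} and
\citet{LSYZ}.

\begin{proposition}[Approximation]\label{approx}
There is a constant $c_0\ge1$, depending only on $B$ and the approximation data listed in
Theorem~\ref{main}, with the following property. For every $W\ge1$, some clipped network $u_0$ of depth
at most $c_0$, with at most $W$ nonzero weights of modulus at most $c_0W^{c_0}$, satisfies
$\norm{u_0-u^*}^2\le c_0W^{-2s/d}$.
\end{proposition}

\begin{proof}
Rescale so that $K\subseteq[0,1)^d$, and fix an integer $m\ge1$. We will add and compose a bounded
number of continuous piecewise linear functions of one variable, each with $O(m^d)$ pieces and with
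coefficients bounded by a polynomial in $m$. Each is a linear combination of $O(m^d)$ ReLU units.
Passing every intermediate scalar on as $\sigma(t)-\sigma(-t)$, we obtain a network of bounded depth
with $O(m^d)$ polynomially bounded weights.

Number the cubes of side $1/m$ by $j(x)=\sum_im^{i-1}\lfloor mx_i\rfloor$. Taylor's formula on each
cube gives
\[
u^*(x)=\sum_{|\alpha|<s}a_\alpha(j(x))\,x^\alpha+O(m^{-s}),\qquad a_\alpha(j)=O(1).
\]
Interpolate each $a_\alpha$ linearly between the integers, and replace each jump of
$\lfloor mx_i\rfloor$ by a ramp of width $m^{-2s-1}$. This computes the coefficients exactly outside a
set of volume $O(m^{-2s})$.

It remains to compute a bounded number of products of bounded numbers to within $O(m^{-s})$. Since
$4xy=(x+y)^2-(x-y)^2$, it suffices to approximate $\varphi(t)=t(1-t)$ on $[0,1]$. Let $\varphi_m$ and
$z$ interpolate linearly the values $\varphi(k/m)$ and $k\bmod2$ at the points $k/m$. On
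$[k/m,(k+1)/m]$, both $\varphi-\varphi_m$ and $m^{-2}\varphi\circ z$ equal $(t-k/m)((k+1)/m-t)$. Hence
$\varphi=\varphi_m+m^{-2}\varphi\circ z$. Applying this identity $\lceil s\rceil$ times and dropping
the remainder leaves an error of at most $m^{-s}$.

Clipping does not increase the error on $K$, and bounds it by $2$ on the exceptional set. Thus
$\norm{u_0-u^*}^2=O(m^{-2s})$. Take the largest $m$ that $W$ permits, or $u_0=0$ if there is none.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
The squared error is at most $4$, so we may assume that $WL\le n$. Fix $u_0\in\F$, and put
$g_u=h_{\bar u}-h_{u_0}-G_{1/n}$ for $u\in\F$. By \eqref{lipschitz},
\begin{equation}\label{sandwich}
h_u-h_{u_0}-G_{2/n}\le g_u\le h_u-h_{u_0},\qquad |g_u|\le G_{|u-u_0|+2/n}\le G_3 .
\end{equation}
Let $\lambda=\kappa^2/(12b^2)$. Proposition~\ref{loss}(b), applied to $-G_3$, gives
$\mu e^{\lambda G_3}\le1+6\lambda b+18\lambda^2b^2\le2$. The value $g_u(\chi)$ depends on $u$ only
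through $\bar u(R),\bar u(Y),\bar u(\tilde Y)$. So Proposition~\ref{chernoff} applies to the functions
$\lambda g_u$, with $N$ as in Proposition~\ref{count}. For $g=g_{\hat u_n}$, we have
$\sum_ig(\chi_i)\le0$ by \eqref{sandwich} and the definition of the ERM. Hence, with probability at
least $1-\delta$,
\[
1-\mu e^{-\lambda g}\le\frac{\log(N/\delta^2)+4}{n} .
\]
On the other hand, write $\epsilon=\norm{\hat u_n-u^*}$ and $\epsilon_0=\norm{u_0-u^*}$. By
\eqref{sandwich} and Proposition~\ref{loss},
\[
1-\mu e^{-\lambda g}
\ge\lambda\Big(\kappa^2\epsilon^2-4\epsilon_0^2-\frac{4b}{n}\Big)
-6\lambda^2b^2\Big(\epsilon^2+\epsilon_0^2+\frac4{n^2}\Big)
\ge\frac\lambda2\Big(\kappa^2\epsilon^2-9\epsilon_0^2-\frac{10b}{n}\Big).
\]
Comparing the two displays gives
\begin{equation}\label{oracle}
\norm{\hat u_n-u^*}^2\le\frac9{\kappa^2}\norm{u_0-u^*}^2
+\frac{24b^2}{\kappa^4}\cdot\frac{c_dWL\log n+2\log(1/\delta)+5}{n} .
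\end{equation}
Choosing $u_0$ as in Proposition~\ref{approx} proves \eqref{bound}.
\end{proof}

\subsection{Proofs for heavy tails and weak contraction}\label{extra}

\begin{proof}[Proof of Proposition~\ref{second}]
Put $v=\mu(G_3^2)\le36\,\mu(S^2\tilde S^2)$. Since $\mu h_{\hat u_n}-\mu h_{u_0}\le\sqrt v$, we may
assume that $WL\le n$. For $\lambda>0$, let $g_u'$ be $\lambda g_u$ clipped to $[-1/2,1/2]$. Then
$|g_u'-\lambda g_u|\le(\lambda G_3-1/2)_+\le\lambda^2G_3^2$. Since $e^{-x}\le1-x+x^2$ for $|x|\le1$, we
have $1-\mu e^{-g_u'}\ge\lambda\,\mu g_u-2\lambda^2v$. By Markov's inequality, with probability at
least $1-\delta$,
\[
\sum_ig'_{\hat u_n}(\chi_i)\le\lambda^2\sum_iG_3(\chi_i)^2\le n\lambda^2v/\delta .
\]
Put $a=\log(N/\delta^2)+4$. Proposition~\ref{chernoff}, with $F=1/2$, now gives
$\mu g_{\hat u_n}\le3\lambda v/\delta+a/(\lambda n)$ with probability at least $1-2\delta$. Take
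$\lambda=\sqrt{a\delta/n}$ and use \eqref{sandwich}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{necessary}]
The hypotheses are checked directly from $\tilde H(x,\cdot)=(\E D)\nu$. For the lower bounds we change
the measure, as is usual in mean estimation; see, for example, \citet{DLLO}. Suppose that
\eqref{deviation} holds. Let $\mu'$ be a law with $\log(d\mu'/d\mu)$ bounded, under which
$\norm{\hat u_n-u'}\to0$ in probability for some constant $u'$. We claim that
\begin{equation}\label{tilt}
|u'-u^*|^2\le\gamma\,\mathrm{KL},\qquad\text{where}\quad\mathrm{KL}=\mu'\log(d\mu'/d\mu).
\end{equation}
Fix $\eta>0$, and consider the event that $\norm{\hat u_n-u'}\le\eta$ and that the likelihood ratio of
the sample is at most $e^{n(\mathrm{KL}+\eta)}$. Under $\mu'$, its probability tends to $1$ by the law
of large numbers. Under $\mu$, its probability therefore eventually exceeds
$\delta_n=e^{-n(\mathrm{KL}+\eta)}/2$. Applying \eqref{deviation} with $\delta=\delta_n$ gives
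$|u'-u^*|\le\eta+(\gamma(\mathrm{KL}+\eta)+o(1))^{1/2}$, which proves \eqref{tilt}.

(a) For $t\ge1$, put $q=1/(8\,\E[V\mid V>t])\le1/(8t)$. Define $\mu'$ by replacing each of
$V,\tilde V$, independently with probability $q$, by a draw from the law of $V$ given $V>t$. This is a
model of the same kind, with solution $u'=u^*+(1-q)/4$. By Propositions \ref{second} and
\ref{loss}(a), $\hat u_n\to u'$ under $\mu'$. By convexity of relative entropy,
\[
\mathrm{KL}\le2q\log\frac1{\Pr(V>t)}\le\frac1{4t}\log\frac1{\Pr(V>t)} .
\]
The right side has lower limit $0$ as $t\to\infty$, because $V$ has no exponential moment. Since
$u'-u^*\ge1/8$, this contradicts \eqref{tilt}.

(b) Let $d\mu'/d\mu=1+4p^2\xi\tilde\xi$. Then $\mathrm{KL}\le\mu'(4p^2\xi\tilde\xi)=16p^4$. Under
$\mu'$, the factors $D$ and $\tilde D$ keep their means and have covariance $p^2$. Writing $m=\nu u$,
we find
\[
\mu'h_u=\norm{u-m}^2+p^2(m-1)^2+p^2m^2\ge\mu'h_{1/2}+2p^2\norm{u-1/2}^2 .
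\]
By Proposition~\ref{second}, $\hat u_n\to1/2$ under $\mu'$. Hence \eqref{tilt} gives
$1/4\le16\gamma p^4\le256\gamma\kappa^4$.
\end{proof}

\end{document}
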